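# A Sequentially Randomized Linear Program and Sharp Second Order Asymptotics for Network Revenue Management with Customer Choice

Claude

*Autonomous unpublished manuscript*

(Research Paper)

## Abstract

We determine the second order term of the optimal expected revenue in network revenue management with customer choice. Fix a network, nonnegative fares, positive capacities and an arbitrary time-homogeneous choice model, and multiply the capacities and the horizon by $\theta$. We show that the optimal expected revenue equals $\theta Z_{LP}-\kappa\sqrt\theta+O((\theta\log\theta)^{1/4})$. Here $Z_{LP}$ is the value of the choice based deterministic linear program and $\kappa$ is the limit of a sequence of Gaussian control problems. The linear program may be degenerate and may have many optimal solutions. The proof uses a randomized linear program whose demand sample is drawn sequentially, and it yields a policy that is optimal up to the same remainder. We give an instance on which the remainder has exactly the stated order, including the logarithm. The exponent $1/4$ cannot be improved even for random utility models.

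*Keywords.* network revenue management, customer choice behavior, randomized linear program, degeneracy, diffusion approximation.

---

An airline that controls sales on a network must decide, customer by customer, which itineraries to show. The dynamic program for this problem is too large to solve, so the optimal revenue is usually estimated by a mathematical program that replaces demand with its mean. It is natural to ask how large the resulting error is and how to correct it.

Kunnumkal and Topaloglu (2010) give a first order answer. They choose offer sets through a mixed integer program and then randomize a linear program by sampling demand under these sets. Their main result concerns a regime in which the capacities and the horizon are multiplied by $\theta$. Under a substitutability assumption, the ratio of the value of the mixed integer program to the optimal expected revenue tends to one. The error is therefore $o(\theta)$, and standard arguments reduce this bound to $O(\sqrt\theta)$.

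In this paper, we find the coefficient of $\sqrt\theta$ in the error and the worst-case order of what remains. The difficulty is that offer sets that tie in the deterministic program can have different covariances of capacity consumption. The best way to break such a tie may depend on the sales observed so far. We therefore draw the demand sample in blocks, choose the offer set for each block after seeing the earlier blocks, and solve a linear program on the completed sample.

Earlier results that go below $\sqrt\theta$ restrict either the linear program or the demand model. For independent demand, where the randomized linear program originates (Talluri and van Ryzin 1999), Reiman and Wang (2008) obtain a loss of $o(\sqrt\theta)$. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) improve this to a bounded loss. Under customer choice, Jasin and Kumar (2012) obtain a bounded loss when the linear program of Gallego et al. (2004) and Liu and van Ryzin (2008) is nondegenerate. Vera et al. (2021) study the degenerate case, but their corrected result needs the offer sets to be ordered by their use of shared resources; see the discussion in Li et al. (2026).

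The closest work is Li et al. (2026). For the multinomial logit model, they give a Gaussian-smoothed benchmark and policies that are within a constant of the optimal revenue, with no nondegeneracy assumption. They also observe that tied solutions can differ in revenue by order $\sqrt\theta$ because their variances differ. In the cases that they cover, all of these constant bounds are stronger than ours. For a general choice model with a degenerate linear program, we know of no earlier approximation with error $o(\sqrt\theta)$.

Several ingredients have precedents elsewhere. Atar and Reiman (2012) use a diffusion control problem for network pricing. Yan et al. (2025) correct a degenerate fluid model of restless bandits with a Gaussian stochastic program, assuming that the fluid solution is unique. Controlling a covariance to optimize a terminal payoff, and discretizing such a control, are studied by Krylov (1999) and Dolinsky et al. (2012). Che and Namkoong (2023) replace batches of adaptively chosen samples with Gaussian vectors. The safety margin in our policy is in the spirit of the thresholds of Bumpensanti and Wang (2020).

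Our contributions are as follows. 1) For every time-homogeneous choice model, we show that the sequentially randomized linear program with small enough blocks approximates the optimal revenue over $T$ periods within $O((T\log T)^{1/4})$. An associated policy has a loss of the same order. The bound is uniform over capacities that are at least the largest number of seats that one sale takes from a leg. 2) For positive capacities scaled by $\theta$, we prove the expansion in the abstract and characterize when $\kappa=0$. Under substitutability, this gives the error of the mixed integer program of Kunnumkal and Topaloglu (2010) as $\kappa\sqrt\theta+O((\theta\log\theta)^{1/4})$. 3) We show that the remainder cannot be reduced for general choice models, and that its exponent cannot be reduced for random utility models. We also show that sampling under offer sets fixed in advance can miss $\kappa$. Our constants depend on the network and the choice model, and we make no claim about running time as the network grows.

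Section 1 states the problem. Section 2 collects properties of the deterministic linear program. Section 3 defines the sequentially randomized linear program and the policy. Section 4 proves the approximation results, and Section 5 shows that they are tight.

## 1 PROBLEM FORMULATION

There are $m$ flight legs and a finite set $\mathcal J$ of itineraries. A sale of itinerary $j$ earns $r_j\ge0$ and consumes the vector of seats $A_j=(a_{ij})_i\in\mathbb Z_+^m$. We write $\bar r=\max_j r_j$ and $\bar a=\max\{1,\max_{i,j}a_{ij}\}$. In each period we offer a set $S\subset\mathcal J$. Independently of the past, itinerary $j\in S$ is then sold with probability $P_j(S)$, and nothing is sold with the remaining probability. These probabilities are arbitrary and do not depend on time.

An itinerary may be offered only if its seats are available. With capacities $x$ and $t$ periods to go, the optimal expected revenue satisfies $V(x,0)=0$ and

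$$V(x,t)=V(x,t-1)+\max_{S\subset\{j:A_j\le x\}}\sum_{j\in S}P_j(S)\big[r_j+V(x-A_j,t-1)-V(x,t-1)\big].$$

Let $p=2^{|\mathcal J|}$ be the number of offer sets. For a set $S$, let $R_S=\sum_j r_jP_j(S)$ and $q_S=\sum_jA_jP_j(S)$ be the expected revenue and consumption in one period. Let $Q$ be the matrix with columns $q_S$, and let $q_{\min}$ be its smallest positive entry, or $1$ if there is none. We write $\xi_S$ for the random consumption in one period minus $q_S$, and $\Sigma_S$ for its covariance matrix.

Norms and distances are Euclidean unless indicated otherwise, and $|n|=\sum_Sn_S$ for $n\in\mathbb R_+^p$. Inequalities between a vector and a scalar hold componentwise. The letter $C$ denotes a constant that may change from line to line and depends only on the itineraries, the fares and the choice probabilities.

We often use the orthogonality of martingale differences in the following form. Suppose that $\xi^1,\xi^2,\dots$ is a finite martingale difference sequence with conditional second moments at most $C$, and that $\alpha_k\in\{-1,0,1\}$ is determined before $\xi^k$ is revealed. Then

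$$\Big(\mathbb E\Big\|\sum_k\alpha_k\xi^k\Big\|\Big)^2\le\mathbb E\Big\|\sum_k\alpha_k\xi^k\Big\|^2\le C\,\mathbb E\sum_k|\alpha_k|.\tag{1}$$

## 2 CHOICE BASED DETERMINISTIC LINEAR PROGRAM

Let $n_S$ be the number of periods assigned to $S$. For real $x\ge0$ and $T\ge0$, the linear program of Gallego et al. (2004) and Liu and van Ryzin (2008) is

$$L(x,T)=\max\{R\cdot n:\ Qn\le x,\ |n|=T,\ n\ge0\}.\tag{2}$$

We denote its set of optimal solutions by $H(x,T)$. The partial plans that can still be completed to an optimal solution form the set

$$H^\downarrow(x,T)=\{n\ge0:\ n\le n'\text{ for some }n'\in H(x,T)\}.$$

The constants in the next lemma do not depend on $(x,T)$.

**Lemma 1** *(a) We have $|L(x,T)-L(x',T)|\le C\|x-x'\|$.*

*(b) If $n\ge0$ and $|n|=T$, then*
$$\operatorname{dist}(n,H(x,T))\le C\big[\|(Qn-x)^+\|+(L(x,T)-R\cdot n)^+\big].$$

*(c) There is a constant $\gamma$ such that, for each $n\in H(x,T)$, some $n'\in H(x',T)$ satisfies $\|n-n'\|_\infty\le\gamma\|x-x'\|_\infty$.*

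*(d) There is a fixed finite set $\mathcal W\subset\mathbb R_+^p$ such that*
$$H^\downarrow(x,T)=\{n\ge0:\ w\cdot n\le\beta_w\text{ for all }w\in\mathcal W\}$$
*for suitable numbers $\beta_w=\beta_w(x,T)$.*

**Proof:** Suppose that $x_i$ falls by $\delta$. We can restore feasibility by moving at most $\delta/q_{\min}$ periods from sets that use leg $i$ to the empty set. This gives (a).

The set $H(x,T)$ is defined by the constraints in (2) together with $R\cdot n\ge L(x,T)$, and only the right side of this system depends on $(x,T)$. Hoffman (1952) shows that the distance to the solution set of a feasible linear system is at most a constant times the violation of its constraints, where the constant depends only on the matrix. This is (b). Part (c) follows from (a) and (b).

For (d), apply Fourier–Motzkin elimination to $n'$ in the system $n\le n'$, $n'\in H(x,T)$. The normals that result depend only on the matrix. They are nonnegative because the projection is nonempty and is closed under decreasing any coordinate. $\square$

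The next bound is of a standard type. We include a proof because we need it uniformly in the capacities and without any assumption on the choice model.

**Lemma 2** *For integer $x\ge\bar a$ and $t\ge0$, there is a policy with expected revenue at least $L(x,t)-C\sqrt t$.*

**Proof:** Assume that $t\ge1$. Take $n\in H(x,t)$ and form a list in which each $S$ appears $\lfloor n_S\rfloor$ times. Offer the listed sets in order, but skip an entry $S$ if some leg $i$ with $q_{iS}>0$ has fewer than $2\bar a$ seats left. Every leg then keeps at least $\bar a$ seats, so all offers are feasible.

Let $N_S$ count the listed offers of $S$ that are made, and let $X$ be the total consumption minus $QN$. If leg $i$ ever causes a skip, then $x_i-(QN)_i-X_i<2\bar a$ at the end. Since $Qn\le x$, we obtain

$$\sum_Sq_{iS}(\lfloor n_S\rfloor-N_S)\le2\bar a+|X_i|.$$

Hence at most $\sum_i(2\bar a+|X_i|)/q_{\min}$ entries are skipped. The expected revenue is $\mathbb E[R\cdot N]$, and the result follows from (1). $\square$

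## 3 SEQUENTIALLY RANDOMIZED LINEAR PROGRAM

Fix capacities $c$ and a horizon $T$. A *draw of type $S$* is an independent copy of $\xi_S$. A *procedure* makes a bounded number of draws. It chooses the type of each draw, and when to stop, using its past observations and private randomness. Its *counts* $N\in\mathbb Z_+^p$ record the number of draws of each type, and its *noise* $X$ is the sum of all its draws.

For a positive integer $\ell$, an *$\ell$-rule for $H(c,T)$* is a procedure with three properties.

1. It draws in blocks of $\ell$ draws of one type and observes the block sums.
2. Its counts always lie in $H^\downarrow(c,T)$.
3. It stops only when no further block can be added without leaving $H^\downarrow(c,T)$.

A rule can generate the individual draws in a block from their conditional law given the sum, so we may let it use them. It draws at most $T/\ell$ blocks, and by the last two properties its final counts satisfy

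$$N\le n<N+\ell\quad\text{for some }n\in H(c,T).\tag{3}$$

Once the sample is complete, we deduct its noise from the capacities and solve the linear program again. The *sequentially randomized linear program* is

$$Z_\ell(c,T)=\max_{\ell\text{-rules}}\mathbb E f(X),\qquad f(X)=L\big((c-X)^+,T\big).\tag{4}$$

This is a control problem with at most $T/\ell$ stages and finitely many actions. By Lemma 1(a), $f$ is Lipschitz with a constant that does not depend on $(c,T)$.

A rule cannot be used directly as a policy, because the final linear program may call for fewer offers of a set than the rule has already made. We avoid this by simulating the first few draws of each type. Set

$$h=\bar a\sqrt{2T\log T},\qquad b=\big\lceil\max\{\gamma h,\ (h+2\bar a)/q_{\min}\}\big\rceil.$$

The *policy associated with a rule* has two phases.

*Phase 1.* Run the rule, simulating its first $b$ draws of each type. Produce every later draw of type $S$ by offering $S$ to the next customer and recording her consumption minus $q_S$. If the sum $X'$ of these real draws ever satisfies $\|X'\|_\infty>h$, abort and offer nothing for the rest of the horizon.

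*Phase 2.* When the rule stops, apply the policy of Lemma 2 to the remaining capacities and periods.

## 4 SECOND ORDER ASYMPTOTIC OPTIMALITY

We first compare $Z_\ell(c,T)$ with $V(c,T)$, uniformly in the capacities. We then pass to the scaling limit. The key step is to convert any procedure into a rule, at a cost equal to the square root of its expected distance from optimality. The next lemma also holds, with the same proof, for *Gaussian* procedures and rules, whose draws of type $S$ have the law $\mathcal N(0,\Sigma_S)$.

**Lemma 3** *Consider a procedure with counts $N$ and noise $X$, and let $D=\operatorname{dist}(N,H(c,T))$. For each $\ell$, there is an $\ell$-rule for $H(c,T)$, coupled with the procedure, whose noise $X'$ satisfies*
$$\mathbb E\|X'-X\|\le C\sqrt{\ell+\mathbb ED}.$$

**Proof:** The rule runs the procedure as a subroutine and keeps a buffer for each type. Suppose that the procedure requests a draw of type $S$.

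- If the buffer for $S$ is not empty, the rule hands over its next entry.
- If the buffer is empty and another block of type $S$ fits in $H^\downarrow(c,T)$, the rule draws this block into the buffer and hands over its first entry.
- Otherwise, the rule hands over a privately generated draw.

After the procedure stops, the rule adds blocks in any order until none fits.

Let $N^0$ be the counts of the rule when the procedure stops, and let $U_S$ be the number of private draws of type $S$. Each buffer holds fewer than $\ell$ unread entries, so $N^0<N+\ell$.

Suppose that $U_S>0$. Counts only increase, so a block that once fails to fit never fits again. Thus $U_S=N_S-N^0_S$, and by Lemma 1(d) there is $w\in\mathcal W$ with

$$w\cdot N^0\le\beta_w<w\cdot N^0+\ell w_S.$$

In particular, $w_S>0$. We also have $w\cdot N\le\beta_w+\|w\|D$. Since $w\ge0$, it follows that

$$w_SU_S-\ell\|w\|_1\le w\cdot(N-N^0)\le\|w\|D+\ell w_S.$$

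The set $\mathcal W$ is finite and fixed, so $U_S\le C(\ell+D)$. The number of draws that the rule adds at the end is at most

$$T-|N^0|\le T-|N|+\sum_SU_S\le C(\ell+D).$$

The difference $X'-X$ is the sum of the unread entries and the added draws, minus the private draws. Reveal each draw when it is handed over, and reveal the unread entries and the added draws afterwards. In this order, the sign with which a draw enters $X'-X$ is known before the draw is revealed. At most $C(\ell+D)$ signs are nonzero, so (1) gives the result. $\square$

**Lemma 4** *Let $c\ge\bar a$ and $T\ge2$ be integer. The policy associated with an $\ell$-rule with noise $X$ is feasible, and its expected revenue is at least*
$$\mathbb Ef(X)-C\big[\sqrt\ell+(T\log T)^{1/4}\big].$$

**Proof:** Let $N'$ count the real offers in Phase 1. There are at most $T$ of them. Just before a real offer of $S$, some $n\in H(c,T)$ satisfies $N'\le n$ and $N'_S\le n_S-b$. Every leg $i$ with $q_{iS}>0$ therefore has

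$$c_i-(QN')_i-X'_i\ge q_{\min}b-h\ge2\bar a$$

seats left. Hence every leg keeps at least $\bar a$ seats, and all offers are feasible.

The coordinates of a draw are bounded by $\bar a$. By Azuma's maximal inequality, the policy aborts with probability at most $2m/T$. If it aborts, we define $X$ by completing the rule through simulation.

Suppose that the policy does not abort. Then $N'=(N-b)^+$, where $N$ denotes the final counts of the rule. Take $n$ as in (3). Phase 2 starts with capacities $x'=c-QN'-X'\ge\bar a$ and with $t'=T-|N'|\le p(b+\ell)$ periods. In particular, $c-X'\ge0$.

By Lemma 1(c), there is $n'\in H(c-X',T)$ with $\|n'-n\|_\infty\le\gamma h\le b$. Thus $n'\ge(n-b)^+\ge N'$, and $n'-N'$ is feasible for (2) with data $(x',t')$. This shows that

$$R\cdot N'+L(x',t')\ge L(c-X',T)=f(X').$$

By Lemma 2, the expected revenue of the policy is at least

$$\mathbb E\big[f(X')\mathbf 1(\text{no abort})\big]-C\sqrt{b+\ell}.$$

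When there is no abort, $X-X'$ is the sum of the first $b$ draws of each type, or of all draws of a type that has fewer. By (1), replacing $X'$ with $X$ costs at most $C\sqrt b$. Since $0\le f\le\bar rT$, removing the indicator costs at most $2m\bar r$. Finally, $\sqrt b\le C(T\log T)^{1/4}$. $\square$

These two lemmas give the uniform approximation.

**Proposition 1** *For all integer $c\ge\bar a$, $T\ge2$ and $\ell\ge1$, we have*

$$Z_\ell(c,T)-C\big[\sqrt\ell+(T\log T)^{1/4}\big]\le V(c,T)\le Z_\ell(c,T)+C\big[\sqrt\ell+T^{1/4}\big].$$

*The policy associated with an optimal $\ell$-rule earns at least the left side.*

**Proof:** The lower bound and the last statement follow from Lemma 4.

For the upper bound, view an optimal policy as a procedure with counts $N$ and noise $X$. Then $|N|=T$, $QN\le c-X$ and $V(c,T)=\mathbb E[R\cdot N]$. It follows that

$$R\cdot N\le f(X)\le L(c,T)+C\|X\|.$$

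Consequently, $\|(QN-c)^+\|\le\|X\|$ and

$$(L(c,T)-R\cdot N)^+\le L(c,T)-R\cdot N+C\|X\|.$$

Lemma 1(b), Lemma 2 and (1) now give

$$\mathbb E\operatorname{dist}(N,H(c,T))\le C\big[L(c,T)-V(c,T)+\mathbb E\|X\|\big]\le C\sqrt T.$$

By Lemma 3, some $\ell$-rule has noise $X'$ with $\mathbb E\|X'-X\|\le C(\sqrt\ell+T^{1/4})$. The result follows from $V(c,T)\le\mathbb Ef(X)$ and $\mathbb Ef(X')\le Z_\ell(c,T)$. $\square$

To identify the limit, we replace the blocks with Gaussian vectors. We use Theorem 1 of Bonis (2020). Consider independent and identically distributed vectors with mean zero, identity covariance and a finite fourth moment. The theorem implies that the 2-Wasserstein distance between the normalized sum of $\ell$ such vectors and the standard Gaussian law is at most $K/\sqrt\ell$, where $K$ depends only on their common law.

**Lemma 5** *Every $\ell$-rule for $H(c,T)$ can be coupled with a Gaussian $\ell$-rule so that their noises satisfy $\mathbb E\|X-\tilde X\|\le C\sqrt{T/\ell}$. The same holds with the two kinds of rule interchanged.*

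**Proof:** Apply the theorem of Bonis on the range of $\Sigma_S$, after normalizing the covariance. We obtain a coupling of a block sum of type $S$ with a $\mathcal N(0,\ell\Sigma_S)$ vector such that their difference has second moment at most $C$, for every $\ell$.

The new rule runs the given rule as a subroutine. After drawing a block, it samples the other member of the coupled pair from its conditional law and passes this member to the subroutine. The differences of the pairs form a martingale difference sequence with at most $T/\ell$ terms, so (1) applies. $\square$

We now fix an integer capacity vector $c\ge1$ and a horizon $\tau\ge1$, and consider the problems with capacities $\theta c$ and horizon $\theta\tau$. From here on, $C$ may also depend on $c$ and $\tau$. Write

$$Z_{LP}=L(c,\tau),\qquad H=H(c,\tau),\qquad V^\theta=V(\theta c,\theta\tau).$$

By homogeneity, $L(sc,s\tau)=sZ_{LP}$ and $H(sc,s\tau)=sH$ for all $s>0$. The set of optimal bid prices is

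$$\mathcal M=\operatorname*{argmin}_{\mu\ge0}\Big\{\mu\cdot c+\tau\max_S(R_S-\mu\cdot q_S)\Big\}.$$

It is a polytope because $c>0$. Let $\sigma(y)=\max_{\mu\in\mathcal M}\mu\cdot y$.

Since $L(\cdot,\tau)$ is piecewise linear with superdifferential $\mathcal M$ at $c$, there is $\delta>0$ such that $L(c-y,\tau)=Z_{LP}-\sigma(y)$ whenever $\|y\|\le\delta$. Both $L$ and $\sigma$ are Lipschitz. For the scaled problem we therefore have

$$|f(X)-\theta Z_{LP}+\sigma(X)|\le C\|X\|\mathbf 1(\|X\|>\delta\theta)\le C\|X\|^2/\theta.$$

By (1), every rule for $\theta H$ satisfies

$$\big|\mathbb Ef(X)-\theta Z_{LP}+\mathbb E\sigma(X)\big|\le C.\tag{5}$$

Let $g_\ell(s)$ be the minimum of $\mathbb E\sigma(X)$ over $\ell$-rules for $sH$. Let $\tilde g_\ell(s)$ be the same minimum over Gaussian $\ell$-rules, and define

$$\kappa_s=\tilde g_1(s)/\sqrt s.\tag{6}$$

Thus $\kappa_s$ is the normalized value of a Gaussian control problem with at most $s\tau$ stages. It is nonnegative because $\mathbb E\sigma(X)\ge\mu\cdot\mathbb EX=0$ for $\mu\in\mathcal M$.

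**Lemma 6** *There is $\kappa\ge0$ such that $|\kappa_s-\kappa|\le C/\sqrt s$ for every rational $s>0$. Moreover, $|g_1(\theta)-\kappa\sqrt\theta|\le C\theta^{1/4}$ for every positive integer $\theta$.*

**Proof:** By (3), the final counts of an $\ell$-rule for $sH$ are within $C\ell$ of $sH$. Applying Lemma 3 in both directions gives

$$|g_\ell(s)-g_1(s)|\le C\sqrt\ell,\qquad|\tilde g_\ell(s)-\tilde g_1(s)|\le C\sqrt\ell.$$

A Gaussian block has the law of $\sqrt\ell$ times a single Gaussian draw, so $\tilde g_\ell(\ell s)=\sqrt\ell\,\tilde g_1(s)$. Hence $|\kappa_s-\kappa_{\ell s}|\le C/\sqrt s$ for every positive integer $\ell$.

Any two positive rationals $s$ and $s'$ have a common integer multiple. Therefore $|\kappa_s-\kappa_{s'}|\le C/\sqrt s+C/\sqrt{s'}$, which proves the first statement.

For the second statement, take $\ell=\lceil\sqrt\theta\rceil$. By Lemma 5, $g_1(\theta)$ is within $C(\sqrt\ell+\sqrt{\theta/\ell})$ of $\tilde g_\ell(\theta)=\sqrt\theta\,\kappa_{\theta/\ell}$. By the first statement, the latter is within $C\sqrt\ell$ of $\kappa\sqrt\theta$. $\square$

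We can now state our main result.

**Proposition 2** *For every choice model as in Section 1, all integer $c\ge1$ and $\tau\ge1$, and every integer $\theta\ge\max\{2,\bar a\}$, we have*

$$-C\theta^{1/4}\ \le\ \theta Z_{LP}-V^\theta-\kappa\sqrt\theta\ \le\ C(\theta\log\theta)^{1/4},$$

*where $\kappa=\lim_{k\to\infty}\kappa_k$ and $\kappa_k$ is given by (6).*

**Proof:** By (5) and Lemma 6, $Z_1(\theta c,\theta\tau)$ is within $C\theta^{1/4}$ of $\theta Z_{LP}-\kappa\sqrt\theta$. Apply Proposition 1 with $\ell=1$. $\square$

The mixed integer program of Kunnumkal and Topaloglu (2010) selects one set $S_t$ for each period. It maximizes $\sum_jr_jy_j$ subject to the capacity constraints and $0\le y_j\le\sum_tP_j(S_t)$. Let $Z^\theta_{MIP}$ be its value in the scaled problem. Their Assumption 1, which we call *substitutability*, requires that withdrawing one itinerary never lowers the purchase probability of another. Under this assumption, they prove that $Z^\theta_{MIP}/V^\theta\to1$. We obtain the following refinement.

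**Corollary 1** *Under substitutability, $Z^\theta_{MIP}-V^\theta=\kappa\sqrt\theta+O((\theta\log\theta)^{1/4})$.*

**Proof:** Lemma 1 of Kunnumkal and Topaloglu (2010) states that $Z^\theta_{MIP}\le\theta Z_{LP}$ under substitutability. A basic optimal solution of (2) has at most $m+1$ positive entries. Rounding them down shows that $Z^\theta_{MIP}\ge\theta Z_{LP}-(m+1)\bar r$. Now apply Proposition 2. $\square$

The control problem behind the policy need not grow with $\theta$ if we accept a small multiple of $\sqrt\theta$ as the loss.

**Corollary 2** *Let $k$ be a positive integer and let $\theta\ge\max\{2,\bar a,k^2\}$. An optimal rule for the problem defining $\kappa_k$ yields a policy with expected revenue at least*
$$V^\theta-C\big[\sqrt{\theta/k}+(\theta\log\theta)^{1/4}\big].$$

**Proof:** Let $\ell=\lfloor\theta/k\rfloor$, so that $\ell\ge k$. Rescale the given rule to a Gaussian $\ell$-rule for $k\ell H$, and extend it arbitrarily to an $\ell$-rule for $\theta H$. The extension makes at most $k\tau+p\ell\le C\ell$ draws.

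Convert this rule by Lemma 5 into an $\ell$-rule with noise $X$. Then

$$\mathbb E\sigma(X)\le\sqrt{k\ell}\,\kappa_k+C\sqrt\ell+C\sqrt{\theta/\ell}\le\kappa\sqrt\theta+C\sqrt{\theta/k}.$$

The result follows from Lemma 4, (5) and Proposition 2. $\square$

We close the section with two cases in which $\kappa$ is explicit. Call a set $S$ *quiet* if $(\mu-\mu')^\top\Sigma_S(\mu-\mu')=0$ for all $\mu,\mu'\in\mathcal M$.

**Proposition 3** *(a) We have $\kappa=0$ if and only if some $n\in H$ uses only quiet sets.*

*(b) If $H=\{n\}$, then $\kappa=\mathbb E\sigma(G)$, where $G\sim\mathcal N(0,\sum_Sn_S\Sigma_S)$.*

**Proof:** Suppose that $n\in H$ uses only quiet sets. Make $\lfloor sn_S\rfloor$ Gaussian draws of each type $S$, and complete this to a 1-rule for $sH$ with at most $p$ further draws. For the sum $X^0$ of the initial draws, $\mu\cdot X^0$ does not depend on $\mu\in\mathcal M$. Hence $\mathbb E\sigma(X^0)=0$, so $\tilde g_1(s)\le C$ and $\kappa=0$.

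Conversely, suppose that no such $n$ exists. Let $d$ range over the differences of vertices of $\mathcal M$, and set $v_S=\sum_dd^\top\Sigma_Sd$. Then $v_S=0$ exactly when $S$ is quiet, so $\delta=\min_{n\in H}v\cdot n$ is positive. By (3), every Gaussian 1-rule for $sH$ satisfies

$$\sum_d\mathbb E(d\cdot X)^2=\mathbb E[v\cdot N]\ge\delta s-C.$$

For $s\ge1$, Burkholder's inequality gives $\mathbb E\|X\|^4\le Cs^2$. Hölder's inequality gives, for any real random variable $W$ that is not almost surely zero,

$$\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}.\tag{7}$$

For large $s$, some $d=\mu-\mu'$ therefore has $\mathbb E|d\cdot X|\ge\sqrt s/C$. Since

$$\mathbb E\sigma(X)\ge\mathbb E\max\{\mu\cdot X,\mu'\cdot X\}=\tfrac12\mathbb E|d\cdot X|,$$

we conclude that $\kappa>0$.

For (b), every 1-rule for $sH$ ends with the counts $\lfloor sn\rfloor$. The draws of each type can be generated in advance, so the noise of a Gaussian rule is Gaussian with covariance $\sum_S\lfloor sn_S\rfloor\Sigma_S$. Divide by $\sqrt s$ and let $s\to\infty$. $\square$

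## 5 TIGHTNESS OF THE BOUNDS

Write $\Delta^\theta=\theta Z_{LP}-V^\theta$. In this section, $\theta$ is large and $\delta$ denotes a positive constant that may change from line to line. The vector $x$ denotes the seats left unsold by an optimal policy.

### 5.1 A RANDOM UTILITY MODEL

There are three legs, with $c=(1,1,2)$ and $\tau=4$. Each itinerary takes one seat on each of its legs.

| Itinerary | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Legs | 3 | 1 | 2 | 1 and 2 |
| Fare | 2 | 3 | 3 | 2 |

A customer has the preference list $(1,2)$, $(1,3)$ or $(4)$, with probabilities $1/4$, $1/4$ and $1/2$. She buys the first offered itinerary on her list, if there is one. This is a random utility model, so it satisfies substitutability.

**Proposition 4** *In this instance, $\kappa=0$ and $\Delta^\theta\ge\delta\theta^{1/4}$.*

**Proof:** For $\mu=(1,1,0)$, the quantity $R_S-\mu\cdot q_S$ equals $1$ if $1\in S$ or $\{2,3\}\subset S$. Otherwise, it is at most $1/2$. The dual value at $\mu$ is thus $6$.

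Two primal solutions attain this value. The first offers $\{2,3\}$ for four periods. The second offers $\{1\}$ and $\{1,4\}$ for two periods each. By complementary slackness, every $\mu'\in\mathcal M$ has $\mu'_3=0$ and $\mu'_1+\mu'_2=2$. The sets $\{1\}$ and $\{1,4\}$ are therefore quiet, and $\kappa=0$ by Proposition 3.

Consider the periods in which an optimal policy does not offer itinerary 1. Let $K$ count those in which it offers both 2 and 3, and let $B$ count the others. The values of $R_S-\mu\cdot q_S$ above give

$$\Delta^\theta\ge\tfrac12\mathbb EB+\mathbb E(x_1+x_2).$$

Let $M$ be the sales of itinerary 2 minus the sales of itinerary 3 during the periods counted by $K$. Then $|M|\le|x_1-x_2|+B$, so $\mathbb E|M|\le2\Delta^\theta$.

We may assume that $\Delta^\theta\le\theta^{1/4}$, in which case $\mathbb P(B\ge\sqrt\theta)\to0$. The number $F$ of customers whose first choice is itinerary 1 is binomial with mean $2\theta$ and variance $\theta$. At most $2\theta$ of them can buy it, so $K+B\ge F-2\theta$. By the central limit theorem, $\mathbb P(K\ge\sqrt\theta)\ge\delta$.

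Let $k=\lceil\sqrt\theta\rceil$, and let $M'$ be the martingale $M$ stopped after the first $k$ periods counted by $K$. Then

$$\mathbb EM'^2=\tfrac12\mathbb E\min\{K,k\}\ge\delta k,\qquad\mathbb EM'^4\le Ck^2.$$

By Jensen's inequality and (7), $\mathbb E|M|\ge\mathbb E|M'|\ge\delta\sqrt k$. $\square$

### 5.2 AN INSTANCE THAT REQUIRES THE LOGARITHM

There are three legs, with $c=(2,2,1)$ and $\tau=2$. The itineraries are the nonzero vectors in $\{0,1,2\}^3$, and the fare of an itinerary is its total number of seats. Only five offer sets generate sales. With $\varepsilon,\varepsilon',\eta$ denoting independent uniform signs, their consumption vectors are as follows.

| Set | Consumption |
|---|---|
| $S_0$ | $(1+\varepsilon,\ 1+\varepsilon',\ 0)$ |
| $S_1$ | $(1+\varepsilon,\ 1,\ 1+\eta)$ |
| $S_2$ | $(1,\ 1+\varepsilon,\ 1+\eta)$ |
| $S_3$ | $(1,0,0)$ |
| $S_4$ | $(0,1,0)$ |

Each of these sets consists of the nonzero values of its consumption vector. This choice model does not satisfy substitutability.

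Selling every seat is feasible in (2), so $Z_{LP}=5$. The set $H$ consists of the solutions with $n_{S_0}=1$ and $n_{S_1}+n_{S_2}=1$. To find $\mathcal M$, write $\mu=(1,1,1)-\nu$ and note that $c=q_{S_0}+q_{S_1}$. Then $\mu\ge0$ is optimal exactly when both $S_0$ and $S_1$ maximize $\nu\cdot q_S$. This means that $\nu_3=0$ and $\nu_1,\nu_2\ge0$, so $\mathcal M=[0,1]^2\times\{1\}$.

A 1-rule for $\theta H$ therefore makes $\theta$ draws of type $S_0$, which we call *forced*, and $\theta$ draws of type $S_1$ or $S_2$, which we call *free*. With $Y=(X_1,X_2)$, its cost is $\mathbb E\sigma(X)=\frac12\mathbb E\|Y\|_1$.

A rule does best by making all forced draws first. A policy cannot afford to do so, because the right number of offers of $S_0$ depends on the noise that the free draws create on leg 3. This conflict produces the logarithm.

**Proposition 5** *In this instance, with $G_1,G_2,G_3$ independent standard normal variables, we have*

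$$\kappa=\tfrac12\mathbb E\big|\,|G_1|+|G_2|+G_3\big|\qquad\text{and}\qquad\Delta^\theta\ge\kappa\sqrt\theta+\delta(\theta\log\theta)^{1/4}.$$

**Proof:** We proceed in four steps.

*Step 1: the optimal rule.* Let $\omega,\omega',\omega''$ be independent simple random walks started at zero. For $y\in\mathbb Z^2$, with $s$ forced and $t$ free draws remaining, define

$$\Phi_t(y,s)=\mathbb E\big|\,|y_1+\omega_s|+|y_2+\omega'_s|+\omega''_t\big|.$$

A forced draw leaves the conditional expectation of $\Phi$ unchanged. Consider a free draw of type $S_i$, and let $i'$ be the other index in $\{1,2\}$. For $z\in\mathbb Z^2$, the norm $\|z+\varepsilon e_i\|_1$ equals $\|z\|_1\pm1$ with equal probabilities if $z_i\ne0$. It equals $\|z\|_1+1$ if $z_i=0$. Hence

$$\mathbb E\Phi_{t-1}(y+\varepsilon e_i,s)-\Phi_t(y,s)=\zeta\cdot\mathbb E\,w_{t-1}(|y_{i'}+\omega_s|),\tag{8}$$

where $\zeta=\mathbb P(y_i+\omega_s=0)$ and, for an integer $\rho\ge0$,

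$$w_t(\rho)=\tfrac12\big(\mathbb E|\rho+1+\omega_t|-\mathbb E|\rho-1+\omega_t|\big)=\mathbb P(-\rho<\omega_t\le\rho).$$

The drift (8) is nonnegative, so every 1-rule has $\mathbb E\|Y\|_1\ge\Phi_\theta(0,\theta)$. Consider the rule that makes the forced draws first and then always perturbs a nonzero coordinate of $y$, if there is one. Since $w_t(0)=0$, this rule has zero drift. Thus $g_1(\theta)=\frac12\Phi_\theta(0,\theta)$. Lemma 6 and the central limit theorem give the formula for $\kappa$, together with

$$\tfrac12\Phi_\theta(0,\theta)\ge\kappa\sqrt\theta-C\theta^{1/4}.\tag{9}$$

*Step 2: trimming an optimal policy.* Fares equal numbers of seats, so $\Delta^\theta=\mathbb E(x_1+x_2+x_3)$. This is $O(\sqrt\theta)$ by Lemma 2. Let $N$ and $X$ be the counts and noise of an optimal policy. Write $N_0$, $N_*$ and $N_\circ$ for its numbers of forced, free and other offers. We have

$$x_i=\sum_S(1-q_{iS})N_S-X_i\quad(i=1,2),\qquad x_3=\theta-N_*-X_3.$$

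It follows that $x_i\ge(-X_i)^+$ for $i=1,2$ and that $\mathbb EN_\circ\le\mathbb E(x_1+x_2)$. Using $N_0+N_*+N_\circ=2\theta$, we also obtain

$$\mathbb E|N_*-\theta|+\mathbb E|N_0-\theta|\le C\sqrt\theta.$$

Keep the first $\theta$ forced draws and the first $\theta$ free draws of the policy, in the order in which they occur. At the end of the horizon, append any missing free draws and then any missing forced draws. Let $Y$ be the noise of this *trimmed sequence* on legs 1 and 2. By (1), $\mathbb E\|Y-(X_1,X_2)\|_1\le C\theta^{1/4}$. Since $\mathbb E(-X_i)^+=\frac12\mathbb E|X_i|$, we get

$$\Delta^\theta\ge\tfrac12\mathbb E\|Y\|_1+\mathbb Ex_3-C\theta^{1/4}.\tag{10}$$

By (8), $\mathbb E\|Y\|_1\ge\Phi_\theta(0,\theta)$. If $\mathbb Ex_3>\theta^{1/3}$, then (9) and (10) complete the proof. We therefore assume that $\mathbb Ex_3\le\theta^{1/3}$.

*Step 3: the policy holds back forced draws.* Let $u=\lfloor\frac1{10}\sqrt{\theta\log\theta}\rfloor$ and $\theta'=\lfloor\theta/2\rfloor$. Let $E$ be the event that the trimmed sequence makes its $(\theta-u)$th forced draw before its $\theta'$th free draw. We show that $\mathbb P(E)\to0$.

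Because of the order in which draws are appended, on $E$ this forced draw is made by the policy itself. It occurs at a stopping time at which $k<\theta'$ free offers have been made. Moreover, $N_*\le2\theta-N_0\le\theta+u$ on $E$.

Let $\eta_1,\eta_2,\dots$ be the signs on leg 3 of the successive free offers, extended to an infinite independent sequence. Set $\Lambda_j=\eta_1+\dots+\eta_j$. The $j$th free offer consumes $1+\eta_j\ge0$ seats on leg 3. On $E$, we therefore have

$$x_3\ge\theta-\sum_{j\le\theta+u}(1+\eta_j)=-u-\Lambda_{\theta+u}.$$

By Kolmogorov's inequality, $\mathbb P(\max_{j\le\theta}\Lambda_j>u)\le\theta/u^2\to0$. Given the history at the stopping time, $\Lambda_{\theta+u}-\Lambda_k$ is a simple random walk whose number of steps lies between $\theta/2$ and $2\theta$. By the moderate deviation estimate for the binomial distribution, it is at most $-3u$ with probability at least

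$$\exp\{-(1+o(1))\,9u^2/\theta\}\ge\theta^{-1/8}.$$

If this happens on $E$ and $\Lambda_k\le u$, then $x_3\ge u$. Hence

$$\theta^{1/3}\ge\mathbb Ex_3\ge\big(\mathbb P(E)-\theta/u^2\big)\,u\,\theta^{-1/8}.$$

Since $u\theta^{-1/8}\ge\theta^{3/8}$, we conclude that $\mathbb P(E)\to0$.

*Step 4: holding back is costly.* Let $\Pi$ be the sum of the probabilities $\zeta$ in (8) over the first $\theta'$ free draws of the trimmed sequence. The function $\Phi_0(y,s)$ has drift zero at a forced draw and drift $\zeta$ at a free draw. Its expected value just after the $\theta'$th free draw is therefore $\Phi_0(0,\theta)+\mathbb E\Pi$.

Applying (8) with a total of $\theta'$ free draws shows that the same expected value is at least $\Phi_{\theta'}(0,\theta)$. By the central limit theorem,

$$\mathbb E\Pi\ge\Phi_{\theta'}(0,\theta)-\Phi_0(0,\theta)\ge\delta\sqrt\theta.$$

Also, $\Pi$ is the change in $\Phi_0$ minus a martingale with at most $2\theta$ bounded increments, and $0\le\Phi_0(y,s)\le\|y\|_1+2\sqrt\theta$. Thus $\mathbb E\Pi^2\le C\theta$. Step 3 and the Cauchy–Schwarz inequality give

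$$\mathbb E[\Pi\,\mathbf 1(E^c)]\ge\delta\sqrt\theta.$$

On $E^c$, we have $s>u$ and $\theta/2\le t-1\le\theta$ at each of the first $\theta'$ free draws. Every atom of $\omega_s$ has mass at most $1/\sqrt s$, so $|y_{i'}+\omega_s|\ge\sqrt u/4$ with probability at least $1/4$. By the local central limit theorem, $w_{t-1}(\rho)\ge\delta\sqrt{u/\theta}$ whenever $\rho\ge\sqrt u/4$. The drift (8) at these draws is therefore at least $\delta\zeta\sqrt{u/\theta}$. All other drifts are nonnegative, so

$$\mathbb E\|Y\|_1\ge\Phi_\theta(0,\theta)+\delta\sqrt{u/\theta}\ \mathbb E[\Pi\,\mathbf 1(E^c)]\ge\Phi_\theta(0,\theta)+\delta\sqrt u.$$

With (9) and (10), this yields $\Delta^\theta\ge\kappa\sqrt\theta+\delta\sqrt u-C\theta^{1/4}$. Since $\sqrt u$ has order $(\theta\log\theta)^{1/4}$, the proof is complete. $\square$

The same instance shows why the sample in (4) is drawn sequentially. Suppose that a rule fixes its counts in advance and assigns a fraction $\varphi$ of the free draws to $S_1$. By the central limit theorem, its cost divided by $\sqrt\theta$ is

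$$\frac{\sqrt{1+\varphi}+\sqrt{2-\varphi}}{\sqrt{2\pi}}+o(1)\ \ge\ \frac{1+\sqrt2}{\sqrt{2\pi}}+o(1).$$

The constant on the right equals $\frac12\mathbb E\big(|G_1|+\big||G_2|+G_3\big|\big)$. It strictly exceeds $\kappa$, because the triangle inequality is strict when $|G_2|+G_3<0$ and $G_1\ne0$. By (5) and Proposition 2, restricting (4) with $\ell=1$ to such rules understates $V^\theta$ by order $\sqrt\theta$.

## 6 CONCLUSIONS

For a fixed network with positive capacities and an arbitrary time-homogeneous choice model, we showed that the optimal expected revenue is $\theta Z_{LP}-\kappa\sqrt\theta+O((\theta\log\theta)^{1/4})$. A randomized linear program with a sequentially drawn sample attains this accuracy, and so does the policy derived from it. The order of the remainder is exact for general choice models, and its exponent is exact for random utility models. We leave open whether the logarithm is needed under substitutability, and whether $\kappa$ can be computed efficiently for structured choice models on large networks.

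## REFERENCES

- Atar, R. and Reiman, M. I. (2012), 'Asymptotically optimal dynamic pricing for network revenue management', *Stochastic Systems* **2**(2), 232–276.
- Bonis, T. (2020), 'Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem', *Probability Theory and Related Fields* **178**, 827–860.
- Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7), 2993–3009.
- Che, E. and Namkoong, H. (2023), Adaptive experimentation at scale: A computational framework for flexible batches, arXiv:2303.11582.
- Dolinsky, Y., Nutz, M. and Soner, H. M. (2012), 'Weak approximation of G-expectations', *Stochastic Processes and their Applications* **122**(2), 664–675.
- Gallego, G., Iyengar, G., Phillips, R. and Dubey, A. (2004), Managing flexible products on a network, Technical report, Columbia University.
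- Hoffman, A. J. (1952), 'On approximate solutions of systems of linear inequalities', *Journal of Research of the National Bureau of Standards* **49**(4), 263–265.
- Jasin, S. and Kumar, S. (2012), 'A re-solving heuristic with bounded revenue loss for network revenue management with customer choice', *Mathematics of Operations Research* **37**(2), 313–345.
- Krylov, N. V. (1999), 'Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies', *Electronic Journal of Probability* **4**(2), 1–19.
- Kunnumkal, S. and Topaloglu, H. (2010), A randomized linear program for the network revenue management problem with customer choice behavior, Research paper, Indian School of Business and Cornell University.
- Li, G., Wang, Z. and Zhang, J. (2026), Constant regret in network revenue management with multinomial logit choice, arXiv:2612.29836.
- Liu, Q. and van Ryzin, G. (2008), 'On the choice-based linear programming model for network revenue management', *Manufacturing & Service Operations Management* **10**(2), 288–310.
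- Reiman, M. I. and Wang, Q. (2008), 'An asymptotically optimal policy for a quantity-based network revenue management problem', *Mathematics of Operations Research* **33**(2), 257–282.
- Talluri, K. and van Ryzin, G. (1999), 'A randomized linear programming method for computing network bid prices', *Transportation Science* **33**(2), 207–216.
- Vera, A. and Banerjee, S. (2021), 'The Bayesian prophet: A low-regret framework for online decision making', *Management Science* **67**(3), 1368–1391.
- Vera, A., Banerjee, S. and Gurvich, I. (2021), 'Online allocation and pricing: Constant regret via Bellman inequalities', *Operations Research* **69**(3), 821–840.
- Yan, C., Wang, W. and Ying, L. (2025), Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation, arXiv:2410.15003.
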